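\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{definition}{Definition}[section]
\newtheorem{prop}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}

\begin{document}
\title[Lower bounds for TKGK]{Lower bounds for Gearhart-Koshy accelerated Kaczmarz methods with limited memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The generalized Gearhart-Koshy acceleration follows each Kaczmarz epoch by an exact affine search involving the last $\tau$ iterates. If an epoch contracts the squared error by the factor $1-1/\kappa$, then so does the accelerated method, as Wang, Sun, Han and Xie proved for tensor linear systems. We limit how far this factor can be improved. For every $\tau\ge2$, every large $\kappa$ and every finite horizon, we construct a system that has this contraction property for all row orders. Under random reshuffling, with probability arbitrarily close to one, each accelerated epoch within the horizon removes only a fraction $O(\min\{\tau/\kappa,\kappa^{-1/2}\})$ of the squared error. Hence the known factor has the optimal order for each fixed $\tau\ge 2$, and the conjugate gradient rate requires memory of order at least $\sqrt\kappa$, although the mean epoch operator is symmetric. For a fixed order with $q\ge3$ blocks of orthonormal rows, we obtain the factor $1-O(\tau^a/\kappa)$ for every $a\in(2/q,1)$, up to a prefactor polynomial in $\kappa$, provided that $\kappa/\tau^{1+a}$ is large. In both results the size of the system depends on the horizon.
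\end{abstract}

\maketitle

\section{Introduction}

Row-action methods read a linear system one piece at a time, and a natural way to speed them up is to reuse earlier iterates. We study one such scheme for the consistent tensor linear system
\begin{equation}\label{system}
\cA\ast\cX=\cB,\qquad \cA\in\R^{m\times\ell\times n},\quad \cB\in\R^{m\times p\times n},
\end{equation}
under the $t$-product \cite{KM}. An epoch of the tensor Kaczmarz (TK) method projects successively onto the solution sets of the $m$ horizontal slices, in an order $\pi$. The generalized Gearhart-Koshy acceleration \cite{GK,Tam,Rieger} then minimizes the error over the affine hull of the resulting point and the last $\tau$ iterates. Following Wang, Sun, Han and Xie \cite{WSHX}, we call this the TKGK method.

Let $\rho_\pi$ be the factor by which a TK epoch with order $\pi$ is guaranteed to contract the squared error. By \cite[Theorem 3.5]{WSHX}, a TKGK epoch contracts by a factor that depends on the iterates and is at most $\rho_\pi$. This factor can only decrease when more iterates are used \cite[Remark 3.7]{WSHX}. If $\rho_\pi\le1-1/\kappa$, the resulting a priori guarantee is $O(\kappa\log(1/\varepsilon))$ epochs for relative accuracy $\varepsilon$, the same as for TK.

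There is reason to hope for much more. When the epoch operator is a fixed symmetric matrix, $O(\sqrt\kappa\log(1/\varepsilon))$ epochs suffice \cite{HR}, and the usual short recurrence achieves this with $\tau=2$. Under random reshuffling the epoch operator is symmetric on average, because reversing the order transposes it. We show that this symmetry is not enough.

\subsection{Our contribution}
Our results are the following.
\begin{itemize}
\item[1.] Under random reshuffling, for $\tau\ge2$ and large $\kappa$, TKGK needs
\[
\Omega\big(\max\{\kappa/\tau,\sqrt\kappa\}\,\log(1/\varepsilon)\big)
\]
epochs in the worst case over systems with $\rho_\pi\le1-1/\kappa$ for all $\pi$. The constant is absolute, the slow phase begins with the first epoch, and it occurs with probability arbitrarily close to one. On our systems, all truncation parameters between $2$ and $\tau$ give the same rate up to an arbitrarily small error; see Theorem \ref{thmRR} and Remarks \ref{rmk1} and \ref{rmk2}.
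\item[2.] The proof rests on an exactly solvable model, in which the search with memory $\tau$ coincides with a noisy heavy ball iteration with constant coefficients. We show that the required noise can be generated by nothing more than shuffling the rows of one matrix; see Proposition \ref{model} and Lemma \ref{epoch}.
\item[3.] For a fixed order, we consider matrices made of $q\ge3$ blocks of orthonormal rows, that is, cyclic projections onto $q$ subspaces. Let $2/q<a<1$ and $\tau\ge 2$, and let $\kappa/\tau^{1+a}$ be large. Then $\Omega(\kappa\tau^{-a}\log(1/\varepsilon))$ epochs are needed once $\varepsilon$ is below a fixed negative power of $\kappa$, with constants depending on $q$ and $a$; see Theorem \ref{thmIS} and Remark \ref{rmk3}.
\end{itemize}
The hard systems depend on the number of epochs considered, so these results limit guarantees that do not depend on the dimensions, such as that of \cite{WSHX}. For fixed $\tau$ they match that guarantee up to a constant. We do not prove matching upper bounds for growing $\tau$.

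\subsection{Related work}
The line search ($\tau=1$) is due to Gearhart and Koshy \cite{GK} and Tam \cite{Tam}. It can be slower than the plain iteration \cite[Example 3.24]{BDHP}. Rieger \cite{Rieger} introduced the search with memory, and Hegland and Rieger \cite{HR} identified its full-memory, fixed-order version as a Krylov subspace method. We know of no earlier lower bound for TKGK with $\tau\ge2$ under random reshuffling.

The closest lower bound is that of Kuruzov, Dorofeev and Gasnikov \cite[Theorem 4.2]{KDG}. They show that exact subspace minimization with a window of length $\tau\lesssim\sqrt\kappa$ needs $\Omega((\kappa/\tau)\log(1/\varepsilon))$ steps, as $\varepsilon\to0$, on smooth strongly convex functions with condition number $\kappa$. They prescribe a slow trajectory and interpolate a nonquadratic function through it. Similarly, Knyazev and Lashuk \cite{KL} slow conjugate gradients down to the rate of steepest descent by adapting the preconditioner to each iterate. In our setting the problem is linear and fixed in advance, and each permutation is independent of the current iterate, so neither device is available. The failure of heavy ball momentum with preset parameters under multiplicative noise was shown by Kidambi, Netrapalli, Jain and Kakade \cite{KNJK}. Here the method optimizes $\tau$ coefficients after it has seen the noise.

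For a fixed nonsymmetric operator, spectra on circles are the standard obstacle to truncated methods. Examples are the study of Orthomin by Dr\u ag\u anescu and Spinu \cite{DS} and the moment conditions of Lerman and Zhang \cite{LZ} for windowed Anderson acceleration. If $T$ is a product of $q$ projections, however, then the numerical range of $I-T$ lies in a sector that depends only on $q$ \cite{BS,SNWKJ}. This excludes circles about $1$ that pass close to the origin. Our fixed-order example uses Egerv\'ary's dilation \cite{Eg}, as does \cite{LZ}, but places the eigenvalues on a thin ellipse. Slow orbits reached from a nonstandard start go back to Crowder and Wolfe \cite{CW}, and a slow tail is joined to orthogonal initial steps, by other means, in \cite{KDG}.

\subsection{Organization}
Section \ref{secPre} fixes notation. Section \ref{secRR} treats random reshuffling, Section \ref{secIS} treats a fixed order, and Section \ref{secEnd} lists open questions. All longer proofs are in the Appendix.

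\section{Preliminaries}\label{secPre}

\subsection{Basic notation}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm and for the induced operator norm. The numerical range of a real square matrix $C$ is the set of values $x^*Cx$ over complex unit vectors $x$. Measures are finite and nonnegative, and may be zero.

\subsection{The TKGK method}
Our examples are homogeneous systems $Ax=0$, where $A$ has full column rank and unit rows $a_i^\top$. Each gives a system \eqref{system} for arbitrary $n$ and $p$. Take $A$ as the first frontal slice of $\cA$, put the initial vector in the first column of the first frontal slice of $\cX^0$, and set all other entries of $\cA$, $\cX^0$ and $\cB$ to zero. The block circulant matrix of $\cA$ is then $I_n\otimes A$, so the iterates and the factors $\rho_\pi$ are those of the matrix problem. Thus
\[
T_\pi=(I-a_{\pi(m)}a_{\pi(m)}^\top)\cdots(I-a_{\pi(1)}a_{\pi(1)}^\top),\qquad \rho_\pi=\|T_\pi\|^2 .
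\]
Under random reshuffling (RR), the orders $\pi_0,\pi_1,\ldots$ are independent and uniform. Under the incremental strategy (IS), they all equal the identity.

Let $e_k$ be the error after $k$ epochs, and put
\[
s_k=e_k-e_{k+1},\qquad d_k=(I-T_{\pi_k})e_k,\qquad j_{k,\tau}=\max\{k-\tau+1,0\}.
\]
The TKGK update with truncation parameter $\tau\le\infty$ is
\begin{equation}\label{GK}
e_{k+1}=\arg\min\big\{\|e\|:\ e\in e_k+\spn\{s_{j_{k,\tau}},\ldots,s_{k-1},d_k\}\big\}.
\end{equation}
It does not change when $d_k$ is rescaled, and it makes sense for any directions $d_k$ in a Hilbert space. Given vectors satisfy \eqref{GK} as soon as
\begin{equation}\label{crit}
d_k-s_k\in\spn\{s_{j_{k,\tau}},\ldots,s_{k-1}\}\quad\text{and}\quad e_{k+1}\perp s_j\ \ (j_{k,\tau}\le j\le k),
\end{equation}
because the span in \eqref{GK} is then $\spn\{s_{j_{k,\tau}},\ldots,s_k\}$.

\section{A lower bound under random reshuffling}\label{secRR}

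\subsection{A heavy ball model with noise}
Let $0<r<1$ and $0<\beta\le r^2$, and set
\[
R=r^2,\qquad \epsilon=(1-r)(1-\beta/r)\in(0,1-R].
\]
Given measures $\mu,\nu$ on $[\epsilon,4]$, let $\hat C$ be multiplication by $\lambda$ on $L^2(\mu)\oplus\bigoplus_{k\ge0}L^2(\nu)$. Let $\hat e_0$ be the constant $1$ in $L^2(\mu)$, and let $\hat\xi_k$ be the constant $r^k$ in the $k$th copy of $L^2(\nu)$. With $\hat s_{-1}=0$, define
\begin{equation}\label{HB}
\hat d_k=\hat C\hat e_k+\hat\xi_k,\qquad \hat s_k=\hat d_k+\beta\hat s_{k-1},\qquad \hat e_{k+1}=\hat e_k-\hat s_k .
\end{equation}
The operator $\hat C$ plays the role of the mean of $I-T_\pi$, and $\hat\xi_k$ that of the fluctuation in epoch $k$.

Let $Q_0=0$, $Q_1=1$ and $Q_{j+1}=(1+\beta-\lambda)Q_j-\beta Q_{j-1}$. For small $z$,
\begin{equation}\label{gen}
\sum_{j\ge1}Q_j(\lambda)z^j=\frac1{\lambda-\Lambda(z)},\qquad \Lambda(z):=-\frac{(1-z)(1-\beta z)}{z}.
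\end{equation}
The first lemma supplies the two measures. Its main content is that they can be chosen nonnegative.

\begin{lemma}\label{measures}
There is an absolute constant $c\in(0,1/100)$ with the following property. Suppose that either
\begin{itemize}
\item[(a)] $2\le\tau<\infty$, $\beta=1-c/\tau$ and $1-c^2/\tau\le r<1$, or
\item[(b)] $2\le\tau\le\infty$, $0<r<1$ and $\beta=R$.
\end{itemize}
Then there are measures $\mu,\nu$ on $[\epsilon,4]$ such that, with $V(z)=\int(\lambda-\Lambda(z))^{-1}d\nu$,
\begin{align}
\int Q_j\,d\nu&=(R-\beta)R^{j-1}\quad\text{for all integers }1\le j\le\tau,\label{m1}\\
\int\lambda^{-1}\,d\nu&<1/12,\label{m2}\\
\int\frac{\lambda\,d\mu}{\lambda-\Lambda(z)}&=M(z):=\frac{z\,[\,1-\beta z^2+(1-z)V(z)\,]}{(1-\beta z)(1-Rz^2)}\quad\text{for }0<|z|<1/r.\label{m3}
\end{align}
\end{lemma}

\begin{prop}\label{model}
With the measures of Lemma \ref{measures}, the sequence \eqref{HB} satisfies \eqref{crit}, and hence \eqref{GK}, for every truncation parameter between $2$ and $\tau$. Moreover, for all $k\ge0$,
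\[
\|\hat e_k\|^2=\frac{R^k}{1-R},\qquad \langle\hat C\hat e_k,\hat e_k\rangle=\|\hat s_k\|^2=R^k .
\]
\end{prop}

Condition \eqref{m1} makes all stored directions but the newest useless, and \eqref{m3} keeps the coefficients constant. Condition \eqref{m2} makes the noise weak enough to be produced by reshuffling. To see where finite memory enters, note that $\int\lambda^{-1}d\nu=\sum_{j\ge1}\int Q_j\,d\nu$. If \eqref{m1} held for all $j$, then \eqref{m2} would force $R-\beta\lesssim1-R$, and so $1-R\gtrsim\sqrt\epsilon$. With only $\tau$ terms prescribed, $R-\beta$ can be of order $1/\tau$, and then $1-R$ is of order $\tau\epsilon$.

\subsection{A linear system that follows the model}\label{secSys}
Fix a horizon $K$. By Carath\'eodory's theorem, we may replace $\mu$ and $\nu$ by finitely supported measures on $[\epsilon,4]$ with the same integrals of $\lambda^j$ for $-1\le j\le2K+1$. This preserves \eqref{m2}. It also preserves $\langle\hat e_i,\hat e_j\rangle$ and $\langle\hat C\hat e_i,\hat e_j\rangle$ for $i,j\le K$, so Proposition \ref{model} remains true for $\hat e_0,\ldots,\hat e_K$. We call the points $\lambda$ of the two supports \emph{types}, and denote their masses by $\mu_\lambda$ and $\nu_\lambda$. Set
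\[
\eta=1-\frac{\epsilon}{20},\qquad \sigma(\lambda)=\frac{\lambda-\epsilon/2}{10\eta}\in(0,\tfrac12),\qquad \psi=1-\frac{\epsilon}{2(1-R)}\ge\frac12,
\]
\[
\bar\eta=\int_0^1(1-t+t\eta^2)\big(t+(1-t)\eta^2\big)\,dt,\qquad x_\lambda=\frac{\eta^2\nu_\lambda}{\bar\eta\,\psi\,(\lambda-\epsilon/2)} .
\]
The weighted AM--GM inequality gives $\bar\eta\ge\eta^2$. Hence $x_\lambda\le4\nu_\lambda/\lambda$, and $\sum_\lambda x_\lambda<1/3$ by \eqref{m2}. The numbers $\omega_\lambda=4x_\lambda/(1+\sum_{\lambda'}x_{\lambda'})$ therefore satisfy
\begin{equation}\label{omega}
\omega:=\sum_\lambda\omega_\lambda<1,\qquad \frac{\omega_\lambda}{4-\omega}=x_\lambda .
\end{equation}

For a large integer $N$, take $N+\lfloor\omega_\lambda N^3\rfloor$ \emph{sites} of each type $\lambda$. Write $\lambda_i$ for the type of site $i\ge1$, and $\sigma_i=\sigma(\lambda_i)$. The space has an orthonormal basis consisting of a \emph{hub} $f_0$ and two vectors $f_i,f_i'$ for each site. The matrix $A_N$ has the following unit rows:
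\begin{itemize}
\item for each site, the \emph{main row} $a_i=2^{-1/2}f_0+\sigma_i^{1/2}f_i+(1/2-\sigma_i)^{1/2}f_i'$;
\item for each site, the \emph{damping row} $a_i'=(1-\eta)^{1/2}f_i+\eta^{1/2}f_i'$ and $N^4$ copies of $f_i'$;
\item $\lfloor(1-\omega)N^3\rfloor$ copies of $f_0$, called \emph{stop rows}.
\end{itemize}
The initial error $e_0$ has $f_i$-coordinate $(\mu_\lambda/N)^{1/2}$ at $N$ sites of each type $\lambda$, and all its other coordinates vanish. Let $\Pi_\lambda$ be the orthogonal projector onto $\spn\{f_i:\lambda_i=\lambda\}$, and let $C=\sum_\lambda\lambda\Pi_\lambda$.

The Gram matrix of the main rows is diagonal plus rank one, a structure familiar from the study of permuted coordinate descent \cite{WL}. Here the hub carries part of the error at one site to the sites that happen to be visited next. The damping rows make every order contract.

\begin{lemma}\label{gap}
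For every permutation $\pi$ of the rows of $A_N$, we have $\|T_\pi\|^2\le1-\epsilon/2000$. In particular, $A_N$ has full column rank.
\end{lemma}

\begin{lemma}\label{epoch}
For every $\Gamma>0$ there is $\Gamma'>0$, independent of $N$, such that the following holds. Let $S$ be a set of at most $\Gamma N$ sites, let $e=\sum_{i\in S}y_if_i$ with $|y_i|\le\Gamma N^{-1/2}$, and let $\pi$ be uniform. With probability tending to one as $N\to\infty$, uniformly in $S$ and $e$,
\[
10(I-T_\pi)e=Ce+\xi,
\]
where $\xi$ is a combination of the vectors $f_i$ of at most $\Gamma'N$ sites outside $S$, with coefficients bounded by $\Gamma'N^{-1/2}$, and
\[
\Big|\,\|\Pi_\lambda\xi\|^2-\frac{\nu_\lambda}{\psi}\Big(\langle Ce,e\rangle-\frac\epsilon2\|e\|^2\Big)\Big|\le N^{-1/4}\quad\text{for every type }\lambda .
\]
\end{lemma}

\subsection{Convergence analysis}
Letting $N$ grow gives our main result.

\begin{theorem}\label{thmRR}
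There is an absolute constant $L$ such that, for every $\kappa\ge L$ and $\tau\in\{2,3,\ldots\}\cup\{\infty\}$, there is $R\in(0,1)$ with
\[
1-R\le L\min\{\tau/\kappa,\ \kappa^{-1/2}\}
\]
and the following property. For all $K\ge1$ and $\delta\in(0,1)$, there are a consistent system \eqref{system} and an initial tensor such that
\begin{itemize}
\item[(i)] $\rho_\pi\le1-1/\kappa$ for every permutation $\pi$;
\item[(ii)] with probability at least $1-\delta$, simultaneously for all truncation parameters between $2$ and $\tau$, the errors of TKGK with RR satisfy $e_k\ne0$ and
\[
\left|\frac{\|e_{k+1}\|^2}{\|e_k\|^2}-R\right|\le\delta\qquad\text{for all }0\le k<K .
\]
\end{itemize}
\end{theorem}

The next remark restates the theorem as a bound on the number of epochs.

\begin{remark}\label{rmk1}
Let $\kappa\ge16L^2$, so that $x=L\min\{\tau/\kappa,\kappa^{-1/2}\}\le1/4$, and take $\delta\le x$. Each ratio in (ii) is then at least $1-2x\ge e^{-4x}$. Given $\varepsilon\in(0,1)$, choose $K$ large. With probability at least $1-\delta$, reaching $\|e_k\|^2\le\varepsilon\|e_0\|^2$ takes
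\[
k\ge\frac1{4L}\max\{\kappa/\tau,\sqrt\kappa\}\log(1/\varepsilon)
\]
epochs. By (i), plain TK needs at most $\lceil\kappa\log(1/\varepsilon)\rceil$ epochs on the same system. So the gain over TK that can be guaranteed is $O(\tau)$, and a guarantee of $O(\sqrt\kappa\log(1/\varepsilon))$ epochs requires $\tau=\Omega(\sqrt\kappa)$.
\end{remark}

\begin{remark}\label{rmk2}
The number $R$ is the same for all truncation parameters from $2$ to $\tau$. The benefit of a longer memory described in \cite[Remark 3.7]{WSHX} can therefore be arbitrarily small over this whole range, for arbitrarily many epochs.
\end{remark}

\section{A lower bound for the incremental strategy with few blocks}\label{secIS}

We now fix the order and require $A$ to consist of $q$ consecutive blocks, each with orthonormal rows. An epoch is then a product $T$ of $q$ orthogonal projections, as in the block method of \cite{HR}. If $q=2$ and $e_0$ lies in the null space of the last block, then $T$ acts symmetrically on that space, and $\tau=2$ gives the conjugate gradient rate. We therefore take $q\ge3$.

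For $0<\theta<\pi/2$ and $\epsilon>0$, let
\[
\Sigma(\theta,\epsilon)=\{\zeta\in\mathbb C:\ |\arg\zeta|\le\theta,\ \re\zeta\ge\epsilon\}.
\]
We first find a slow matrix with numerical range in such a set, and then represent it by projections.

\begin{prop}\label{slow}
Let $0<a<1$ and $(1-a)\pi/2<\theta<\pi/2$. There is $c_0=c_0(a,\theta)\in(0,1)$ with the following property. For all integers $\tau\ge2$, $K\ge1$ and all $0<\epsilon\le c_0\tau^{-1-a}$, there are a vector $e_0\ne0$ and a real matrix $C$, with $\|C\|\le5$ and numerical range in $\Sigma(\theta,c_0\epsilon)$, such that \eqref{GK} with $d_k=Ce_k$ gives
\[
\|e_k\|^2\ge c_0(\epsilon/\tau)^2(1-\epsilon\tau^a)^{2k}\|e_0\|^2\qquad(0\le k\le K).
\]
\end{prop}

\begin{lemma}\label{blocks}
Let $q\ge3$ and $0<\theta<\pi/2-\pi/q$. There is $c_1=c_1(q,\theta)\in(0,1)$ with the following property. Let $C$ be a real matrix with $\|C\|\le5$ and numerical range in $\Sigma(\theta,\epsilon)$. Then some matrix with $q$ blocks of orthonormal rows has an epoch operator $T$ that satisfies
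\[
(I-T)\begin{pmatrix}x\\0\end{pmatrix}=\begin{pmatrix}c_1Cx\\0\end{pmatrix}\ \text{ for all }x,\qquad \|T\|^2\le1-\frac{2c_1\epsilon}{q}.
\]
\end{lemma}

\begin{theorem}\label{thmIS}
Let $q\ge3$ and $2/q<a<1$. There is $L=L(q,a)$ such that, for all integers $\tau\ge2$, $K\ge1$ and all $\kappa\ge L\tau^{1+a}$, there are a consistent system with $q$ blocks of orthonormal rows and an initial error $e_0\neq0$ with the following properties. The natural order has $\rho_\pi\le1-1/\kappa$, and TKGK with IS and truncation parameter $\tau$ satisfies
\[
\|e_k\|^2\ge\frac1{L\kappa^4}\Big(1-\frac{L\tau^a}{\kappa}\Big)^k\|e_0\|^2\qquad(0\le k\le K).
\]
\end{theorem}

\begin{remark}\label{rmk3}
The prefactor does not depend on $K$, and $L\tau^a/\kappa\le1/2$. For $\varepsilon\le(L\kappa^4)^{-2}$ and $K$ large, reaching $\|e_k\|^2\le\varepsilon\|e_0\|^2$ therefore takes at least $\kappa\tau^{-a}\log(1/\varepsilon)/(4L)$ epochs. In particular, three blocks already make the order $\kappa$ of \cite{WSHX} optimal for each fixed $\tau\ge2$.
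\end{remark}

\section{Concluding remarks}\label{secEnd}

For a fixed memory $\tau\ge2$, the $O(\kappa\log(1/\varepsilon))$ guarantee for TKGK cannot be improved in order. This holds for typical runs under random reshuffling, and for the incremental strategy with only three blocks. Under random reshuffling, memory $\tau$ saves at most a factor $O(\tau)$ in the worst case.

We do not know whether the powers of $\tau$ in Theorems \ref{thmRR} and \ref{thmIS} are optimal over long horizons. It is also open whether a single finite system can keep the rate of Theorem \ref{thmRR} forever with probability one. The shuffle-once strategy is not covered, since our proof uses a new permutation in each epoch.

\section{Appendix. Proof of the main results}

\subsection{Proof of Lemma \ref{measures} and Proposition \ref{model}}
Put $b=\sqrt\beta$ and $J=[(1-b)^2,(1+b)^2]$. Since $\epsilon=1+\beta-r-\beta/r\le(1-b)^2$, we have $J\subset[\epsilon,4]$. Moreover, $\epsilon\notin J$ when $r>b$. We need the following form of Robertson's representation of typically real functions \cite{Rob}.

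\begin{lemma}\label{typ}
Let $H$ be analytic near the disc $|z|\le1/b$, with real Taylor coefficients $H_j$, and suppose that $\im H(e^{i\theta}/b)\ge0$ for $0\le\theta\le\pi$. Then there is a measure $m_H$ on $J$ with
\[
H(z)-H(0)=\int\frac{dm_H(\lambda)}{\lambda-\Lambda(z)}\qquad(0<|z|<1/b).
\]
\end{lemma}

\begin{proof}
Write $\lambda=1+\beta-2b\cos\theta$, so that $Q_j(\lambda)=b^{j-1}\sin j\theta/\sin\theta$. Let $dm_H=\pi^{-1}\im H(e^{i\theta}/b)\,d\lambda$. Then
\[
\int Q_j\,dm_H=\frac{2b^j}\pi\int_0^\pi\sin j\theta\,\im H(e^{i\theta}/b)\,d\theta=H_j .
\]
The series \eqref{gen} converges uniformly on $J$ for $|z|<1/b$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{measures}]
In case (b), take $\nu=0$. Then $M(z)=z/(1-\beta z)$ satisfies the hypotheses of Lemma \ref{typ}, and $\mu=\lambda^{-1}m_M$ has the required property.

Consider case (a). All implied constants below are absolute, and $c$ is sufficiently small. Note that $0<R-\beta\le c/\tau$.

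\emph{Step 1: the measure $\nu$.} Define
\[
\chi(w)=\frac1\tau\sum_{j=\tau}^{2\tau-1}w^j,\qquad \phi(w)=\frac{w+r}{1+r}\,\chi(w),\qquad F(w)=\frac{w\,(1-\phi(w))}{1-w}.
\]
The coefficients of $\phi$ are nonnegative, sum to one, and occur in degrees $\tau,\ldots,2\tau$. Hence $F(w)=\sum_{j=1}^{2\tau}F_jw^j$, where $0\le F_j\le1$, and $F_j=1$ for $j\le\tau$.

Let $t=R/b=1+O(c/\tau)$ and $w=te^{i\theta}$ with $0\le\theta\le\pi$. We claim that $\im F(w)\ge0$. For $\theta\le\pi/(2\tau)$, this holds term by term. For larger $\theta$, we use $w/(1-w)=(w-t^2)/|1-w|^2$ to write
\[
|1-w|^2\im F(w)=t\sin\theta-\frac{\im[(w^2-t^2)\chi(w)]}{1+r}-\frac{\im\big[\big((r-t^2)w+t^2(1-r)\big)\chi(w)\big]}{1+r}.
\]
The last bracket is a real polynomial of degree at most $2\tau$ whose coefficients have absolute sum $O(c/\tau)$. As $|\sin j\theta|\le j\sin\theta$, its imaginary part is $O(c)\sin\theta$. Also $|w^2-t^2|=2t^2\sin\theta$ and $\chi(w)=\chi(e^{i\theta})+O(c)$. Therefore
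\[
|1-w|^2\im F(w)\ge\big(1-|\chi(e^{i\theta})|-O(c)\big)\sin\theta .
\]
The function $|\chi(e^{i\theta})|=|\sin(\tau\theta/2)|/(\tau\sin(\theta/2))$ decreases on $(0,\pi/\tau]$. At $\theta=\pi/(2\tau)$ it is at most $2^{-1/2}/(2\sin(\pi/8))<0.93$. On $[\pi/\tau,\pi]$ it is at most $1/(\tau\sin(\pi/(2\tau)))\le2^{-1/2}$. This proves the claim.

Lemma \ref{typ} now gives a measure $\nu$ on $J$ with
\[
V(z)=\frac{R-\beta}{R}\,F(Rz).
\]
Comparing coefficients gives \eqref{m1}. Since $\Lambda(1)=0$, we have $\int\lambda^{-1}d\nu=V(1)\le2\tau(R-\beta)\le2c$, which gives \eqref{m2}.

\emph{Step 2: the measure $\mu$.} We have $\phi(Rz)=r(1+rz)\chi(Rz)/(1+r)$ and
\[
(1-\beta z^2)(1-Rz)+(R-\beta)z(1-z)=(1-\beta z)(1-Rz^2).
\]
It follows that $1-\beta z^2+(1-z)V(z)=(1+rz)B(z)$, where
\[
B(z)=\frac{(1-\beta z)(1-rz)-\frac{r(R-\beta)}{1+r}\,z(1-z)\chi(Rz)}{1-Rz}.
\]
The numerator vanishes at $z=1/R$, so $B$ is a polynomial. Thus
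\[
Y(z):=B(z)-(1-\beta z)=-r(1-r)z\,\frac{1-\beta z}{1-Rz}-\frac{r(R-\beta)}{1+r}\,z\chi(Rz)\,\frac{1-z}{1-Rz}
\]
is a polynomial too. On the circle $|z|=1+1/\tau$ we have $|1-Rz|\ge1/(2\tau)$ and $|\chi(Rz)|\le e^2$. The quotients $(1-\beta z)/(1-Rz)$ and $(1-z)/(1-Rz)$ are therefore $O(1)$ there, and $Y=O(c/\tau)$. Since $1/b\le1+1/(2\tau)$, the maximum principle and Cauchy's estimate give
\[
Y(z)=O(c/\tau),\qquad Y'(z)=O(c)\qquad(|z|\le1/b).
\]

As $\epsilon-\Lambda(z)=(1-rz)(1-\beta z/r)/z$, the function $G=(\epsilon-\Lambda)M$ equals
\[
G(z)=\frac{1-\beta z/r}{1-\beta z}\,B(z)=1-\frac{\beta z}r+\frac{1-\beta z/r}{1-\beta z}\,Y(z).
\]
It is analytic near $|z|\le1/b$. In that disc, $|1-\beta z|\ge1-b\ge c/(2\tau)$. Because $1/r-1=O(c^2/\tau)$, the factor in front of $Y$ is $O(1)$, and its derivative $-\beta(1/r-1)/(1-\beta z)^2$ is $O(\tau)$. Hence $G'=-1+O(c)$ throughout the disc. Integrating upward from the real axis shows that $\im G\le0$ in the upper half of the disc.

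Apply Lemma \ref{typ} to $-G$, at $z$ and at $1/r<1/b$. Since $\Lambda(1/r)=\epsilon$, subtraction gives
\[
M(z)=\frac{G(z)}{\epsilon-\Lambda(z)}=\frac{G(1/r)}{\epsilon-\Lambda(z)}+\int_J\frac{dm_{-G}(\lambda)}{(\lambda-\epsilon)(\lambda-\Lambda(z))}.
\]
Finally, $B(1/r)=(R-\beta)\chi(r)/(r(1+r))>0$, so $G(1/r)>0$. Thus \eqref{m3} holds when $\lambda\mu$ is the sum of an atom of mass $G(1/r)$ at $\epsilon$ and the measure $(\lambda-\epsilon)^{-1}m_{-G}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{model}]
We omit the hats. Let $P_k=Q_{k+1}-\beta Q_k$ and $P_{-1}=1$. These polynomials obey the same recurrence as the $Q_k$, and \eqref{HB} gives
\[
e_k=P_k(C)e_0-\sum_{j<k}Q_{k-j}(C)\xi_j .
\]
The summands lie in different components of the space. In particular, by \eqref{m1},
\begin{equation}\label{xi}
\langle\xi_j,e_k\rangle=0\quad(k\le j),\qquad \langle\xi_j,e_k\rangle=-(R-\beta)R^{k-1}\quad(1\le k-j\le\tau).
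\end{equation}

We first show that
\begin{equation}\label{energy}
\langle Ce_k,e_k\rangle=R^k,\qquad \langle Ce_k,e_{k+1}\rangle=(R-\beta)R^k .
\end{equation}
For any solution $x_j$ of the recurrence, $x_ix_j-\beta x_{i-1}x_{j-1}$ depends only on $i+j$. It equals $P_{i+j}-\beta P_{i+j-1}$ for $x=P$ and $i,j\ge0$. It equals $Q_{i+j-1}$ for $x=Q$ and $i,j\ge1$. Together with \eqref{gen}, this gives, for small $z$,
\begin{align*}
(1-\beta z^2)\sum_{k\ge0}(P_k^2+zP_kP_{k+1})z^{2k}&=\frac{(1-\beta z)^2}{z(\lambda-\Lambda)}+\beta z,\\
(1-\beta z^2)\sum_{k\ge0}(Q_k^2+zQ_kQ_{k+1})z^{2k}&=\frac z{\lambda-\Lambda}.
\end{align*}
Let $D(z)=\sum_k(\langle Ce_k,e_k\rangle+z\langle Ce_k,e_{k+1}\rangle)z^{2k}$. The measure $\lambda\mu$ has mass $M'(0)=1$, and $\int\lambda(\lambda-\Lambda)^{-1}d\nu=R-\beta+\Lambda V$. Hence
\[
(1-\beta z^2)D(z)=\frac{(1-\beta z)^2}{z}M(z)+\beta z+\frac{(R-\beta)z-(1-z)(1-\beta z)V(z)}{1-Rz^2}.
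\]
When we insert \eqref{m3}, the terms containing $V$ cancel. We are left with
\[
D(z)=\frac{1+(R-\beta)z}{1-Rz^2},
\]
which is \eqref{energy}.

The first condition in \eqref{crit} holds because $d_k-s_k=-\beta s_{k-1}$. We prove the second for the parameter $\tau$, together with $\|s_k\|^2=R^k$, by induction on $k$. Assume both for all smaller indices. Then $e_k\perp s_j$ for $\max\{k-\tau,0\}\le j<k$. For $j_{k,\tau}\le j<k$, it follows that $e_k$ is orthogonal to $d_j=s_j-\beta s_{j-1}$. By the symmetry of $C$ and \eqref{xi},
\[
\langle d_k,e_j\rangle=\langle e_k,Ce_j\rangle=\langle e_k,d_j-\xi_j\rangle=(R-\beta)R^{k-1}\qquad(j_{k,\tau}\le j<k),
\]
whereas $\langle d_k,e_k\rangle=R^k$. Taking differences gives $\langle d_k,s_j\rangle=0$ for $j_{k,\tau}\le j\le k-2$ and, if $k\ge1$,
\[
\langle d_k,s_{k-1}\rangle=-\beta R^{k-1}=-\beta\|s_{k-1}\|^2 .
\]
For $j_{k,\tau}\le j\le k-2$, the vector $s_{k-1}=e_{k-1}-e_k$ is also orthogonal to $s_j$. Therefore $s_k=d_k+\beta s_{k-1}$, and with it $e_{k+1}=e_k-s_k$, is orthogonal to $s_j$ for $j_{k,\tau}\le j<k$.

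Next, \eqref{xi} and \eqref{energy} give $\langle d_k,e_{k+1}\rangle=0$. Since $\tau\ge2$, we also have $e_{k+1}\perp s_{k-1}$, and so $e_{k+1}\perp s_k$. Finally, $\|s_k\|^2=\langle s_k,e_k\rangle=\langle d_k,e_k\rangle=R^k$. This completes the induction. The orthogonality relations for a smaller parameter are among those just proved.

Setting $z=1$ in \eqref{m3} gives $\|e_0\|^2=1/(1-R)$. The formula for $\|e_k\|^2$ now follows from $\|e_{k+1}\|^2=\|e_k\|^2-R^k$.
\end{proof}

\subsection{Proof of Lemmas \ref{gap} and \ref{epoch}}

\begin{proof}[Proof of Lemma \ref{gap}]
Run one epoch from $x=y_0f_0+\sum_i(y_if_i+y_i'f_i')$. The \emph{residual} of a row is its inner product with the current vector when the row is visited. The loss $\Delta=\|x\|^2-\|T_\pi x\|^2$ is the sum of the squared residuals. Let $\Delta_i$ be the part contributed by the rows of site $i$.

A copy of $f_i'$ has residual zero unless it is the first copy, or $a_i$ or $a_i'$ has been visited since the previous copy. So at most five rows of site $i$ have nonzero residuals, and their absolute values sum to at most $\sqrt{5\Delta_i}$. All rows that do not belong to site $i$ are orthogonal to $f_i'$ and $a_i'$. Consequently
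\[
|\langle f_i',x\rangle|\le\sqrt{5\Delta_i},\qquad|\langle a_i',x\rangle|\le\sqrt{5\Delta_i}.
\]
Thus $(y_i')^2\le5\Delta_i$ and $(1-\eta)y_i^2\le20\Delta_i$, so
\[
E:=\sum_{i\ge1}\big(y_i^2+(y_i')^2\big)\le\frac{25\Delta}{1-\eta}.
\]

Consider the first visited row that involves the hub. If it is a stop row, then $y_0^2\le\Delta$. If it is $a_i$, then every earlier row not orthogonal to $a_i$ belongs to site $i$. Hence $|\langle a_i,x\rangle|\le\sqrt{5\Delta_i}$, which gives $|y_0|\le\sqrt{10\Delta}+\sqrt E$. In both cases
\[
\|x\|^2\le20\Delta+3E\le\frac{95\Delta}{1-\eta}=\frac{1900\Delta}{\epsilon}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{epoch}]
Implied constants may depend on $\Gamma$ and on the data of Section \ref{secSys}, but not on $N$, $S$ or $e$. We generate $\pi$ by giving each row an independent uniform time in $[0,1]$.

\emph{Step 1: the auxiliary coordinates.} In the order induced on the rows of site $i$, both $a_i$ and $a_i'$ are immediately followed by a copy of $f_i'$, except with probability $O(N^{-4})$. There are $O(N^3)$ sites, so we may assume this for all of them. The $f_i'$-coordinate is then zero whenever $a_i$ or $a_i'$ is reached, and also at the end of the epoch. The rows act on the remaining coordinates as follows. A stop row sets the hub coordinate $y_0$ to zero, the row $a_i'$ multiplies $y_i$ by $\eta$, and $a_i$ acts by
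\begin{equation}\label{act}
(y_0,y_i)\mapsto\Big(\tfrac12y_0-\sqrt{\sigma_i/2}\;y_i,\ \ (1-\sigma_i)y_i-\sqrt{\sigma_i/2}\;y_0\Big).
\end{equation}

\emph{Step 2: the rows that follow the sites of $S$.} Call the stop rows and the main rows of sites outside $S$ \emph{free}. There are $N^3+O(N)$ free rows. A fraction $\omega_\lambda+O(N^{-2})$ of them are main rows of type $\lambda$.

For $i\in S$, let $t_i$ and $t_{i0}$ be the times of $a_i$ and $a_i'$, and let $J_i=[t_i,t_i+N^{-5/2}]$. With probability $1-O(N^{-1/2})$, these intervals are disjoint, lie in $[0,1]$, and each contain at least $N^{1/4}$ free rows. The first two properties follow from a union bound. The third follows from a Chernoff bound, as the expected count is about $N^{1/2}$. On this event, list the first $\lfloor N^{1/4}\rfloor$ free rows in each $J_i$.

Condition on all $t_i,t_{i0}$ and on the unordered set of times of the free rows. The listed rows form a uniform sample without replacement, of size $O(N^{5/4})$, from the free rows. Its total variation distance from a sample with replacement is $O(N^{5/2-3})$. The damping times of the listed sites are independent and uniform.

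With probability $1-o(1)$, we can therefore couple the lists with an independent array $(\lambda_{il},t_{il})_{i\in S,\,l\ge1}$, which is also independent of all $t_i,t_{i0}$. Here $\lambda_{il}$ describes the $l$th row of list $i$. It equals the type $\lambda$ with probability $\omega_\lambda$, and ``stop'' with probability $1-\omega$. The variable $t_{il}$ is uniform and independent of $\lambda_{il}$, and for a main row it is the damping time of that site.

With probability $1-o(1)$, two further properties hold. Every list contains a stop row, since $\omega<1$. No site in list $i$ has its damping time in $J_i$, since the expected number of such sites is $O(N^{5/4-5/2})$.

\emph{Step 3: the effect of the epoch.} On these events, the hub coordinate is nonzero only between a row $a_i$ with $i\in S$ and the first stop row of its list. In particular, it is zero when such a row $a_i$ is reached. So $y_i$ is multiplied by $\eta(1-\sigma_i)=1-\lambda_i/10$, which accounts for the term $Ce$.

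By \eqref{act}, if the first $l$ rows of list $i$ are main rows, the $l$th of these sites ends the epoch with the value
\[
v_{il}=2^{-l}\sqrt{\sigma_i\,\sigma(\lambda_{il})}\;\eta^{\mathbf 1[t_{i0}<t_i]+\mathbf 1[t_{il}>t_i]}\,y_i .
\]
These sites are distinct and lie outside $S$. All other coordinates outside $S$ end at zero. Thus $\xi$ has the entries $-10v_{il}=O(N^{-1/2})$. Their number is a sum of $|S|$ independent geometric variables, and is $O(N)$ with probability $1-o(1)$.

Regard $v_{il}$ as a function of the independent array, equal to zero from the first stop on. The variables $Z_{i\lambda}=100\sum_lv_{il}^2\mathbf 1[\lambda_{il}=\lambda]$ are independent over $i$ and bounded by $O(1/N)$. The square of the power of $\eta$ in $v_{il}$ has mean $\bar\eta$. By \eqref{omega},
\[
\mathbb EZ_{i\lambda}=100\,\bar\eta\,\sigma_i\,\sigma(\lambda)\,y_i^2\,\omega_\lambda\sum_{l\ge1}\frac{\omega^{l-1}}{4^l}
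=100\,\bar\eta\,\sigma_i\,\sigma(\lambda)\,x_\lambda y_i^2=\frac{\nu_\lambda}\psi\Big(\lambda_i-\frac\epsilon2\Big)y_i^2 .
\]
The sum $\sum_iZ_{i\lambda}$ has variance $O(1/N)$ and equals $\|\Pi_\lambda\xi\|^2$ on the events above. Chebyshev's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thmRR}}

\begin{proof}
We first choose the parameters. If $4000\tau^2\le c^3\kappa$, use case (a) of Lemma \ref{measures} with $1-r=4000\tau/(c\kappa)\le c^2/\tau$. Then $1-\beta/r\ge r-\beta\ge c/(2\tau)$, so $\epsilon\ge2000/\kappa$. In this case $\tau/\kappa\le\kappa^{-1/2}$.

Otherwise, use case (b) with $1-r=(2000/\kappa)^{1/2}$. Then $\epsilon=2000/\kappa$, and $\kappa^{-1/2}\le(4000/c^3)^{1/2}\tau/\kappa$.

In both cases $1-R\le2(1-r)\le L\min\{\tau/\kappa,\kappa^{-1/2}\}$ for an absolute constant $L>2000$. Take the system $A_Nx=0$. Part (i) follows from Lemma \ref{gap}.

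For (ii), fix a truncation parameter between $2$ and $\tau$, and rescale the directions to $d_k=10(I-T_{\pi_k})e_k$. Let $\hat\Pi_\lambda$ be the spectral projectors of $\hat C$ in the model with finitely supported measures. We show by induction on $k\le K$ that, as $N\to\infty$:
\begin{itemize}
\item[(A)] for some constant $\Gamma_k$, with probability tending to one, $e_0,\ldots,e_k$ are combinations of the vectors $f_i$ of a common set $S_k$ of at most $\Gamma_kN$ sites, with coefficients bounded by $\Gamma_kN^{-1/2}$;
\item[(B)] $\langle\Pi_\lambda e_i,e_j\rangle\to\langle\hat\Pi_\lambda\hat e_i,\hat e_j\rangle$ in probability, for all types $\lambda$ and all $i,j\le k$.
\end{itemize}

Both hold for $k=0$ by the choice of $e_0$. Assume them for some $k<K$, with $S_k$ the union of the supports. Since $\pi_k$ is independent of the past, Lemma \ref{epoch} applies conditionally to $S_k$ and $e_k$. With probability tending to one, it gives $d_k=Ce_k+\xi_k$, where each $\Pi_\lambda\xi_k$ is orthogonal to $e_0,\ldots,e_k$. By (B) and Proposition \ref{model},
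\[
\|\Pi_\lambda\xi_k\|^2\longrightarrow\frac{\nu_\lambda}\psi\Big(R^k-\frac{\epsilon R^k}{2(1-R)}\Big)=\nu_\lambda R^k=\|\hat\Pi_\lambda\hat\xi_k\|^2
\]
in probability. So, for each type, the Gram matrix of $\Pi_\lambda e_0,\ldots,\Pi_\lambda e_k,\Pi_\lambda d_k$ converges to its counterpart in the model.

In the model, the vectors spanning the search space in \eqref{GK} are linearly independent. Indeed, $\hat d_k=\hat s_k-\beta\hat s_{k-1}$, and the steps in a window are nonzero and orthogonal. The normal equations of \eqref{GK} are therefore nonsingular in the limit, and their solution converges in probability to that of the model. By Proposition \ref{model}, the latter produces $\hat e_{k+1}$. This proves (B) for $k+1$. The coefficients are bounded by a constant with probability tending to one, so the bounds on $\xi_k$ give (A) for $k+1$.

Summing (B) over the types yields $\|e_k\|^2\to R^k/(1-R)$ in probability, for each $k\le K$. Only finitely many truncation parameters give different runs of length $K$. A union bound therefore gives (ii) for all large $N$.
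\end{proof}

\subsection{Proof of Proposition \ref{slow}, Lemma \ref{blocks} and Theorem \ref{thmIS}}

\begin{proof}[Proof of Proposition \ref{slow}]
Put $\alpha=1-a$, and fix $\theta'$ with $\alpha\pi/2<\theta'<\theta$. For a small constant $c'=c'(a,\theta)$, let
\[
\beta=1-c'/\tau,\qquad b=\sqrt\beta,\qquad r=1-\epsilon\tau^a .
\]
We take $c_0\le c'/4$, so that $r>b$ and $1-\beta/r\ge c'/(2\tau)$. Implied constants depend only on $a$ and $\theta$.

\emph{Step 1: the recurrence.} Write $(1-u)^{-\alpha}=\sum_jg_ju^j$, and consider the Fej\'er mean
\[
g(u)=\sum_{j=0}^{\tau-2}\Big(1-\frac j{\tau-1}\Big)g_ju^j .
\]
For $|u|<1$, this is the average of $(1-ue^{i\varphi})^{-\alpha}$ against the Fej\'er kernel. That kernel is a probability density which gives mass at least $2/\pi^3$ to $|\varphi|\le1/\tau$. Hence
\begin{equation}\label{g}
|\arg g(u)|\le\alpha\pi/2,\qquad \re g(u)\gtrsim(|1-u|+1/\tau)^{-\alpha}.
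\end{equation}
The coefficients of $g$ are positive and decrease from $1$, so those of $(1-u)g(u)$ have absolute sum $2$. Define
\[
h(u)=(1-\beta u)g(\beta u)=\sum_{j=0}^{\tau-1}h_ju^j .
\]
Then $h_0=1$, and we set $h_j=0$ for $j\ge\tau$.

\emph{Step 2: a slow orbit.} On an orthonormal basis $v_0,\ldots,v_\tau$, define the orthogonal matrix $W$ by
\[
Wv_0=rv_0+\sqrt{1-r^2}\,v_1,\qquad Wv_j=v_{j+1}\ \ (1\le j<\tau),\qquad Wv_\tau=\sqrt{1-r^2}\,v_0-rv_1 .
\]
This is Egerv\'ary's dilation, and $\langle W^jv_0,v_0\rangle=r^j$ for $0\le j\le\tau$. For $k\in\mathbb Z$, let $e_k'=(rW)^kv_0$ and $s_k'=e_k'-e_{k+1}'$. Then $\langle e_j',e_k'\rangle=r^{2k}$ for $0\le k-j\le\tau$, so $e_{k+1}'\perp s_j'$ for $k-\tau<j\le k$. The normal matrix $C'=(I-rW)h(W^\top/r)$ has norm at most $4$ and satisfies
\[
C'e_k'=\sum_{j\ge0}h_js_{k-j}' .
\]

An eigenvalue $w=e^{it}$ of $W$, with $|t|\le\pi$, solves $w^\tau(w-r)/(1-rw)=1$. The map $w\mapsto(w-r)/(1-rw)$ preserves the upper and lower unit semicircles. Hence $t=0$ or $|t|\ge\pi/\tau$. The corresponding eigenvalue of $C'$ is
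\[
\big[1+\beta-(r+\beta/r)\cos t-i(r-\beta/r)\sin t\big]\,g(\beta e^{-it}/r).
\]
For $t=0$ it equals $(1-r)(1-\beta/r)g(\beta/r)\gtrsim(1-r)\tau^{\alpha-1}=\epsilon$.

For $|t|\ge\pi/\tau$, the bracket has real part at least $1-\cos t$, and imaginary part at most $c'|\sin t|/\tau$ in modulus. Its argument is thus at most $(c'/\tau)\cot(|t|/2)\le c'$ in modulus. Take $c'\le\theta'-\alpha\pi/2$. By \eqref{g}, the eigenvalue has argument in $[-\theta',\theta']$ and modulus $\gtrsim|t|^{2-\alpha}\ge\tau^{-1-a}\ge\epsilon$. So the numerical range of $C'$ lies in $\Sigma(\theta',c''\epsilon)$ for some $c''=c''(a,\theta)>0$.

\emph{Step 3: a component that starts without memory.} Let $U$ be the shift on $\R^{K+1}$, with $Uf_j=f_{j+1}$ for $0\le j<K$ and $Uf_K=0$. Put
\[
e_k''=\sum_{j=k}^Kb^jf_j,\qquad s_k''=b^kf_k=(I-bU)e_k'' .
\]
Then $e_{k+1}''\perp s_j''$ for all $j\le k$. The matrix
\[
C''=h(U^\top/b)(I-bU)=(I-bU)^\top g(bU^\top)(I-bU)
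\]
has norm at most $4$ and satisfies $C''e_k''=\sum_{j\le k}h_js_{k-j}''$.

For a complex vector $x$, let $y=(I-bU)x$ and $\tilde y(t)=\sum_jy_je^{ijt}$. The entries of $x$ are the first $K+1$ Fourier coefficients of $\tilde y(t)/(1-be^{it})$. Therefore
\[
x^*C''x=\int_{-\pi}^\pi g(be^{-it})\,|\tilde y(t)|^2\frac{dt}{2\pi},\qquad \|x\|^2\le\int_{-\pi}^\pi\frac{|\tilde y(t)|^2}{|1-be^{it}|^2}\frac{dt}{2\pi}.
\]
Since $|1-be^{it}|\ge1-b\gtrsim1/\tau$, \eqref{g} gives $|1-be^{it}|^2\re g(be^{-it})\gtrsim\tau^{-1-a}\ge\epsilon$. After decreasing $c''$, the numerical range of $C''$ also lies in $\Sigma(\theta',c''\epsilon)$.

\emph{Step 4: coupling the two parts.} The vectors $e_0'',\ldots,e_K''$ form a basis. Define a linear map $E$ by
\[
Ee_k''=-\sum_{j>k}h_js_{k-j}' .
\]
These vectors have norm $O(1)$ and vanish for $k\ge\tau-1$. With $y$ as above, $x=\sum_kb^{-k}y_ke_k''$, and $b^{-k}=O(1)$ for $k<\tau$. Hence $\|E\|=O(\sqrt\tau)$.

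Let $\gamma$ be a sufficiently large constant multiple of $\sqrt\tau/\epsilon$, and set
\[
C=\begin{pmatrix}C'&E/\gamma\\0&C''\end{pmatrix},\qquad e_k=\begin{pmatrix}e_k'\\ \gamma e_k''\end{pmatrix}.
\]
The off-diagonal block has norm at most a small constant multiple of $\epsilon$. Thus $\|C\|\le5$, and the numerical range of $C$ lies in $\Sigma(\theta,c''\epsilon/2)$.

By construction, $Ce_k=\sum_{j\le\min\{k,\tau-1\}}h_js_{k-j}$ with $h_0=1$. The orthogonality in \eqref{crit} holds in each component. So $e_0,\ldots,e_K$ are the iterates of \eqref{GK}. Finally,
\[
\|e_k\|^2\ge r^{2k},\qquad\|e_0\|^2\le1+\frac{\gamma^2}{1-\beta}=O(\tau^2/\epsilon^2).
\]
The proposition follows for small $c_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{blocks}]
For $0\le t\le1$, let $H_t$ be the lower triangular matrix of order $q-1$ with ones on the diagonal and $t$ below it. Then $H_t+H_t^\top-I\succeq(1-t)I$. For $\zeta=e^{2\pi i/q}$ and $y_j=\zeta^j$,
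\[
y^*H_1^\top y=\sum_{j=0}^{q-1}(q-1-j)\zeta^j=\frac q{1-\zeta},
\]
which has argument $\pi/2-\pi/q>\theta$. Fix $t<1$ such that $y^*H_t^\top y$ still has argument greater than $\theta$.

The numerical range of $H_t^\top$ is convex, symmetric about the real axis, and has real part at least $1/2$. So for every real $s$ with $|s|\le\tan\theta$, there is $y\in\mathbb C^{q-1}$ with
\begin{equation}\label{ys}
y^*H_t^\top y=1+is,\qquad\|y\|^2\le2 .
\end{equation}
For $s=0$ we may take the first coordinate vector.

Let $c_1=(1-t)/(10q^2)$. Write $c_1C=S^{1/2}(I+Z)S^{1/2}$, where $S$ is the symmetric part of $c_1C$. Then $Z$ is skew-symmetric and $\|Z\|\le\tan\theta$. In a suitable orthonormal basis, $Z$ is a direct sum of zero blocks of order one and blocks of order two that represent multiplication by numbers $is$. Apply \eqref{ys} to each block, representing complex numbers by real matrices of order two. With $H=H_t\otimes I$, we obtain a real matrix $X$ such that
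\[
X^\top H^\top X=I+Z,\qquad\|X\|^2\le2 .
\]

Put $B=HXS^{1/2}$. Then $\|B\|^2\le2q^2\|S\|\le1-t$, so we may define
\[
A'=\big[\,B,\ \ (H+H^\top-I-BB^\top)^{1/2}\,\big].
\]
Since $A'(A')^\top=H+H^\top-I$, each of the $q-1$ block rows of $A'$ has orthonormal rows. In a sweep through these blocks starting from $v$, the vector of block residuals is $H^{-1}A'v$. The sweep is therefore $I-(A')^\top H^{-1}A'$. Append $[\,0,\ I\,]$ as the last block. Then $T$ maps $(x,0)$ to $(x-B^\top H^{-1}Bx,\,0)$, and
\[
B^\top H^{-1}B=S^{1/2}X^\top H^\top XS^{1/2}=c_1C .
\]

The norm of $T^\top$ is attained at a unit vector $v=(x,0)$. The difference $v-T^\top v$ is a sum of $q-1$ projection increments, whose squared norms add up to $\Delta=1-\|T\|^2$. Hence
\[
2c_1\epsilon\le2\langle v,v-T^\top v\rangle=\Delta+\|v-T^\top v\|^2\le q\Delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmIS}]
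Since $a>2/q$, we can choose $\theta$ with $(1-a)\pi/2<\theta<\pi/2-\pi/q$. Put $\epsilon=q/(2c_0c_1\kappa)$. If $L$ is large, then $\kappa\ge L\tau^{1+a}$ implies $\epsilon\le c_0\tau^{-1-a}$.

Take $C$ and $e_0$ from Proposition \ref{slow}, and apply Lemma \ref{blocks} with $c_0\epsilon$ in place of $\epsilon$. The resulting matrix has $\|T\|^2\le1-1/\kappa$, and hence full column rank. As \eqref{GK} is invariant under rescaling of $d_k$, TKGK started at $(e_0,0)$ produces the errors $(e_k,0)$. We have $\epsilon/\tau\ge\kappa^{-2}$ and
\[
(1-\epsilon\tau^a)^2\ge1-\frac{q\tau^a}{c_0c_1\kappa}.
\]
The stated bound follows for $L$ large enough.
\end{proof}

\end{document}
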